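\documentclass[10pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bx}{Box}

\title[Low-dimensional simplicial mixture models]{Low-Dimensional Simplicial Mixture Models:\\ the Exact Wasserstein Exponent for Smooth Positive Densities on Convex Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

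\begin{document}

\begin{abstract}
A simplicial mixture model is a mixture of $k$-simplices that share $m$ vertices in $\R^n$. We determine how well such a model can approximate a smooth, strictly positive density on a convex polytope when $1\leq k<n$, so that the model itself has no density. In the Wasserstein distance $W_q$, $1\leq q\leq\infty$, the least error has order
\[
m^{-(1+k/q)/(n-k)},
\]
except that for $q=1$ and $k=n-1$ our upper bound has an extra factor $\log m$. The lower bound remains true when Gaussian noise is added to the model. The formula extends Zador's quantisation rate $m^{-1/n}$ from points to simplices, and unlike that rate it depends on $q$. For $q=1$ and $k\leq n-2$, models attaining the rate must use a positive proportion of all possible $k$-simplices.
\end{abstract}

\maketitle

\section{Introduction}
If a distribution is concentrated near a few points then it is natural to summarise it by those points. If it is spread over a region of $\R^n$ then points are expensive: by Zador's theorem~\cite{zador,graf}, the best approximation of a compactly supported density by $m$ weighted points has Wasserstein error of order $m^{-1/n}$. But $m$ points also span about $m^2$ edges and about $m^3$ triangles, and these can carry mass too.

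This is the idea of Griffin's \emph{simplicial mixture models}~\cite{griffin}, which weight all of the $k$-simplices on $m$ vertices. Griffin proved that every bounded distribution is a weak limit of such models, by keeping $m=n+1$ and letting the dimension $k$ of degenerate simplices tend to infinity. The models that describe graphs and surfaces lie at the other extreme, where $k<n$ is fixed and accuracy has to come from the vertices. The problem we solve is to find how much accuracy $m$ vertices can give.

We take the target to be a smooth, strictly positive density on a convex polytope. For $1\leq k<n$ and $1\leq q\leq\infty$ we prove that the least error in $W_q$ has order
\begin{equation}\label{eq_rate}
m^{-(1+k/q)/(n-k)}.
\end{equation}
The upper and lower bounds agree up to constants, with one exception: for $q=1$ and $k=n-1$ they differ by a factor $\log m$, which we have not been able to remove. We know of no earlier rate for these models beyond the one inherited from points. For finite $q$, no model with $O(m)$ simplices can attain~\eqref{eq_rate}.

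The obstruction is local. A $k$-simplex of bounded size puts mass at least of order $\rho^k$ within distance $\rho$ of each of its vertices, while the target puts mass $O(m\rho^n)$ that close to all of the vertices together. Most of our work goes into a construction showing that this obstruction gives the true exponent. It places the vertices on projective images of lattices of dimension $n-k$, and it has to keep every weight non-negative.

In Section~\ref{section_smm} we recall the models, and in Section~\ref{section_examples} we give two examples. In Section~\ref{section_theorem} we prove the lower bound, decompose a density into smooth families of simplices and deduce the main Theorem. Related work is discussed in Section~\ref{section_discussion} and open questions in Section~\ref{section_final}. The passage from a smooth family to finitely many vertices is carried out in Appendices~\ref{section_lattice} and~\ref{section_fans}.

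\section{Simplicial Mixture Models}
\label{section_smm}
We use the notation of~\cite{griffin}. Let $A_k(m)$ be the set of multi-sets $S=(i_0\leq\cdots\leq i_k)$ in $\{1,\cdots,m\}$. For $S\in A_k(m)$ put $U_S=\sum_j\mu_je_{i_j}\in\R^m$, where $\mu$ is uniform on the standard simplex $\Delta^k\subset\R^{k+1}$.

\begin{definition}
A \emph{simplicial mixture model} is a random vector $X=VU_C$, where $V$ is an $n\times m$ matrix whose columns are the vertices, and the index $C$ is drawn from a distribution $\bp$ on $A_k(m)$. For a probability density $f$ on $\R^n$ we write
\[
e_q(f;k,m)=\inf_{\bp,V}W_q(f,VU_C).
\]
\end{definition}

Here, for $q<\infty$ and finite measures $\alpha,\beta$ of equal mass,
\[
W_q(\alpha,\beta)^q=\cT(\alpha,\beta)=\inf_\pi\int|x-x'|^q\,d\pi(x,x'),
\]
with the infimum over couplings. The distance $W_\infty$ is defined in the same way using the essential supremum. The cost $\cT$ is homogeneous, and subadditive under sums and integrals of pairs of measures. Pushing forward by a map with Lipschitz constant $c$ multiplies it by at most $c^q$.

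We call a non-negative multiple of the law of a model a \emph{$k$-measure}. A finite sum of $k$-measures is a $k$-measure on the union of their vertex sets. Since vertices may be repeated, a point mass is a $k$-measure with one vertex.

Throughout we assume that $1\leq k<n$, and we put
\[
d=n-k,\qquad L(M)=\begin{cases}1+\log M&\text{if }d=q=1,\\ 1&\text{otherwise.}\end{cases}
\]
Polytopes are compact with non-empty interior. A function on a polytope is smooth, or $C^s$, if it is the restriction of such a function on the ambient space. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $m$ or on the resolution parameter $M$.

\begin{remark}\label{rem_count}
Let $f$ be bounded with compact support. The $\rho$-neighbourhood of a $k$-dimensional affine subspace has $f$-mass $O(\rho^d)$. So if a model $X$ gives positive weight to $N$ simplices, then half of the mass of $f$ is at distance $\gtrsim N^{-1/d}$ from its support, and $W_q(f,X)\gtrsim N^{-1/d}$.
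\end{remark}

\section{Examples}
\label{section_examples}
The first example explains informally why the exponent depends on $q$. The second shows that some regularity of the target is needed.

\subsection{Drawing an image with edges}
For $n=2$ and $k=1$ the problem is that of string art~\cite{birsak} with threads of adjustable weight: a greyscale image is drawn by stretching threads between $m$ nails. Put $M$ equally spaced nails on the left side of the unit square and $M$ on the right. The threads between them cross the vertical line with abscissa $\mu$ at the heights $((1-\mu)i+\mu j)/M$. For irrational $\mu$ all $M^2$ heights are distinct, but for $\mu=0$ there are only $M$ of them and for $\mu=\frac12$ only $2M-1$.

Around these special lines there are strips of width about $1/M$ in which mass must travel a distance of about $1/M$. They contribute $M^{-1-q}$ to $W_q^q$, in agreement with~\eqref{eq_rate}. By Remark~\ref{rem_count} a planar graph on $m$ vertices has error $\gtrsim1/m$, so the gain for finite $q$ depends on the threads crossing. Table~\ref{table_exponents} lists some other cases.

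\begin{table}[ht]\centering
\caption{The exponent $(1+k/q)/(n-k)$. A star marks the cases with a logarithmic gap. The first row is Zador's theorem.}
\label{table_exponents}
\begin{tabular}{@{}lccc@{}}
\toprule
& $W_1$ & $W_2$ & $W_\infty$\\
\midrule
Points in $\R^n$ & $1/n$ & $1/n$ & $1/n$\\
Edges in $\R^2$ & $2^*$ & $3/2$ & $1$\\
Edges in $\R^3$ & $1$ & $3/4$ & $1/2$\\
Triangles in $\R^3$ & $3^*$ & $2$ & $1$\\
Triangles in $\R^4$ & $3/2$ & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rough densities}
If we only know that the density is bounded above and below, then in the worst case simplices are no better than points.

\begin{proposition}\label{prop_rough}
There are $A,c>0$ depending only on $n$ and $k$ such that for every $m$ some density $f$ on $[0,1]^n$ with $\frac12\leq f\leq A$ has $e_1(f;k,m)\geq cm^{-1/n}$.
\end{proposition}
\begin{proof}
Cut the cube into at least $2\cdot6^nm$ cells of side $\delta\asymp m^{-1/n}$. In each cell take a concentric small cube of side $\eps\delta$, where $3\eps(1+k\sqrt n)=\frac18$. Let $f$ be the average of the uniform densities on $[0,1]^n$ and on the union of the small cubes.

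Given a model, at least half of the small cubes are further than $2\delta$ from every vertex. Their union has $f$-mass at least $\frac14$. Let $H$ be its $\eps\delta$-neighbourhood. A simplex of diameter at most $\delta$ misses $H$. For any other simplex $S$, some coordinate of $VU_S$ has range at least $\delta/\sqrt n$. The density of that coordinate is a B-spline~\cite{curry}, so it is unimodal and at most $k\sqrt n/\delta$. Its values along a progression of step $\delta$ therefore sum to at most $(1+k\sqrt n)/\delta$. The projection of $H$ lies in a $\delta$-periodic set of length $3\eps\delta$ per period, so $\Prob(VU_S\in H)\leq\frac18$. Hence mass at least $\frac18$ must move a distance $\eps\delta$.
\end{proof}

\section{The approximation theorem}
\label{section_theorem}
Theorem~\ref{thm_main} below is the precise form of~\eqref{eq_rate}. We first prove the lower bound, allowing the Gaussian noise that is added in~\cite{griffin} when a model is fitted. We then introduce densities called fans, which can be approximated at the right rate. Finally we show that a smooth positive density can be exhausted by fans on smaller and smaller simplices.

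\begin{lemma}\label{lem_lower}
Let $Y$ have a density on a convex polytope $P$ that is bounded above and below by positive constants. There is $c>0$ such that for every model $X$ with $m$ vertices, every covariance matrix $\Sigma\geq0$ and every coupling of $Y$ with $X'=X+N(0,\Sigma)$,
\[
\Prob\bigl(|X'-Y|\geq cm^{-1/d}\bigr)\geq cm^{-k/d}.
\]
\end{lemma}
\begin{proof}
Scale $P$ to have diameter $1$ and put $\rho=c_0m^{-1/d}$, where $c_0<\frac12$ is a small constant. A given barycentric coordinate of a uniform point of $\Delta^k$ exceeds $1-\eps$ with probability $\eps^k$. So a simplex of diameter $\delta$ has mass at least $\eps^k$ within distance $\eps\delta$ of any one of its vertices.

Suppose first that no eigenvalue of $\Sigma$ exceeds $\rho^2$. Then the noise has length at most $\rho$ with probability $\gtrsim1$. A simplex of diameter $\delta\geq6$ has a vertex at distance at least $(\delta-1)/2$ from $P$, and so has mass at least $4^{-k}$ at distance at least $1$ from $P$. If such simplices have total weight at least $\frac12$, then $|X'-Y|\geq\frac12$ with probability $\gtrsim1$. Otherwise we take $\eps=\rho/6$ and find that $X'$ is within $2\rho$ of a vertex with probability at least $c_1\rho^k$, where $c_1$ depends only on $n$ and $k$. But $Y$ is within $3\rho$ of a vertex with probability $O(m\rho^n)=O(c_0^d\rho^k)$. For small $c_0$ this gives $\Prob(|X'-Y|\geq\rho)\geq c_1\rho^k/2$.

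Now suppose that some eigenvalue exceeds $\rho^2$. The outer unit normals of the facets of $P$ span $\R^n$, so one of them, $e$, has $e^t\Sigma e\geq\sigma^2$, where $\sigma=c_2\rho$ and $0<c_2\leq1$ depends only on $P$. Put the origin on that facet and let $x=e\cdot X'/\sigma$ and $y=e\cdot Y/\sigma$. Then
\[
y\leq0,\qquad \Prob(y\geq-1)\geq c_3\sigma,\qquad \Prob(y\geq-j)\lesssim j\sigma\quad(j\geq1).
\]
Write $\Prob(|x-y|\geq1)=\eps\sigma$. Since $\sigma\gtrsim\rho^k$, it is enough to bound $\eps$ from below, and we may assume that $\eps\leq c_3/2$. Then
\[
\Prob(x\geq1)\leq\eps\sigma,\qquad \Prob(x\geq-2)\geq c_3\sigma/2,\qquad \Prob(x\geq-j)\lesssim j\sigma.
\]
In distribution $x=x'+G$ with $G$ an independent standard normal variable. Hence $\Prob(x'\geq-j)$ is at most $2\Prob(x\geq-j)$, and also at most $\eps\sigma/\Prob(G\geq j+1)$. Splitting the event $x'+G\geq-2$ according to $j-3\leq|G|<j-2$, we obtain
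\[
c_3\lesssim\sum_{j\geq3}\min\Bigl(j,\frac{\eps}{\Prob(G\geq j+1)}\Bigr)\Prob(|G|\geq j-3).
\]
By dominated convergence the right side tends to $0$ with $\eps$, so $\eps\gtrsim1$.
\end{proof}

For the upper bound we work on $\Delta=\Delta^n$, with Lebesgue measure scaled to have total mass $1/n!$. Choose $K\subset\{0,\cdots,n\}$ with $k+1$ elements and let $J$ be its complement, which has $d$ elements. Write $z\in\Delta$ as $(\lambda,t)$ with $\lambda\in\R^K$ and $t\in\R^J$. The level sets of $t$ are parallel $k$-simplices, indexed by
\[
\Omega=\Bigl\{b\in\R^J\ \Big|\ b_j>0,\ b_*:=1-\sum_jb_j>0\Bigr\}.
\]
These simplices share no vertices, so we tilt them slightly in every possible way. Fix once and for all a smooth probability density $\kappa$ with compact support in $(-1,1)^{J\times K}$, and write $y_j\in\R^K$ for the rows of $y\in\R^{J\times K}$.

\begin{definition}
Let $0<\eta\leq\frac1{100}$ and $\ell_j=1+\eta\,y_j\cdot\lambda$. The \emph{fan} with polynomial weight $\phi(b,y)$ is the smooth function on $\Delta$ given by
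\[
B_K[\phi](z)=\int\kappa(y)\,\phi\bigl((t_j/\ell_j)_{j\in J},\,y\bigr)\prod_{j\in J}\ell_j^{-1}\,dy.
\]
\end{definition}

A fan is a superposition of $k$-simplices. To see this, fix $y$ and substitute $t_j=b_j\ell_j$. Then $dt=\prod_j\ell_j\,db$ for fixed $\lambda$, and
\[
1-\sum_iz_i=b_*-\sum_{i\in K}c_i\lambda_i,\qquad\text{where } c_i=1+\eta\sum_{j\in J}b_jy_{ji}>0.
\]
So the interior of $\Delta$ corresponds to the pairs $(\lambda,b)$ with $b\in\Omega$, $\lambda_i>0$ and $c\cdot\lambda=b_*$. Since $t$ is affine in $\lambda$, the level set of $b$ is a $k$-simplex. Its vertex with index $i\in K$ is
\begin{equation}\label{eq_vertices}
\lambda=\frac{b_*}{c_i}e_i,\qquad t_j=b_j\Bigl(1+\eta y_{ji}\frac{b_*}{c_i}\Bigr).
\end{equation}
Let $\Unif_{b,y}$ be the uniform probability measure on this simplex. Our measure on $\Delta$ is $\delta(1-\sum_iz_i)\,d\lambda\,dt$, and $\int_{\lambda\geq0}\delta(b_*-c\cdot\lambda)\,d\lambda=b_*^k/(k!\prod_ic_i)$. Therefore
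\begin{equation}\label{eq_leaves}
B_K[\phi](z)\,dz=\int\!\!\int_\Omega\kappa(y)\phi(b,y)\frac{b_*^k}{k!\prod_ic_i}\,\Unif_{b,y}\,db\,dy.
\end{equation}

\begin{lemma}\label{lem_fan}
Let $q<\infty$ and suppose that $\phi\geq c>0$ on $\Omega\times[-1,1]^{J\times K}$. For every $M\geq1$ there is a $k$-measure $\nu$ on $\Delta$ with $O(M^d)$ vertices and the same mass as $B_K[\phi]$ such that
\[
\cT(B_K[\phi],\nu)\lesssim M^{-k-q}L(M).
\]
The constants depend only on $n,k,q,\eta,c$ and on bounds for the degree and the coefficients of $\phi$.
\end{lemma}

The proof is in Appendix~\ref{section_fans}. The next lemma shows that fans with nearly constant weights can reproduce small polynomial perturbations of the uniform density. Tilting creates errors of size $\eta^l$ in degree $l$. By using all choices of $K$, we can cancel each of them with a change of only $O(\eta)$ in the weights, which therefore stay positive. Put $n_0=\binom{n+1}{k+1}$.

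\begin{lemma}\label{lem_poly}
Fix an integer $s\geq2$ and write $\|\cdot\|$ for the norm of $C^s(\Delta)$. Let $h$ be a polynomial of degree less than $s$ with $\|h\|\leq A$. There are polynomials $\phi_K$ of degree less than $2s$, whose coefficients differ by $O(\eta)$ from those of the constant $1/n_0$, such that
\[
\Bigl\|\sum_KB_K[\phi_K]-1-\eta^{s-1}h\Bigr\|\lesssim\eta^s.
\]
The constants depend only on $n,k,s,A$, and not on $\eta$.
\end{lemma}
\begin{proof}
Consider a monomial $z^\alpha$ with $1\leq|\alpha|<s$. Choose $K$ so that $J$ contains an index $j_0$ with $\alpha_{j_0}\geq1$. Then $z^\alpha=t^{\alpha'}\lambda^{\alpha''}$ with $|\alpha'|\geq1$. For a polynomial $\psi(y)$ we have
\[
B_K[b^{\alpha'}\psi]=t^{\alpha'}\int\kappa(y)\psi(y)\prod_j(1+\eta\,y_j\cdot\lambda)^{-1-\alpha'_j}\,dy.
\]
Expand the product in powers of $\eta y$ up to degree $s-1$. The remainder is $O(\eta^s)$ in $C^s(\Delta)$. The coefficient of $y_{j_0}^{\alpha''}$ is a non-zero constant times $\eta^{|\alpha''|}\lambda^{\alpha''}$. The monomials in $y$ of degree less than $s$ are linearly independent in $L^2(\kappa)$. So we can choose $\psi$ of degree less than $s$, independent of $\eta$, which is orthogonal to all of them except $y_{j_0}^{\alpha''}$. After normalising $\psi$,
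\begin{equation}\label{eq_monomial}
B_K\bigl[\eta^{|\alpha'|}b^{\alpha'}\psi\bigr]=\eta^{|\alpha|}z^\alpha+O(\eta^{s}).
\end{equation}
The weight on the left has coefficients $O(\eta)$.

The same expansion gives $n_0^{-1}\sum_KB_K[1]=1+\sum_{l=1}^{s-1}\eta^lh_l+O(\eta^s)$, where $h_l$ is a fixed homogeneous polynomial of degree $l$ in $z$. As in~\cite{griffin}, multiplying its terms by powers of $\sum_iz_i=1$ makes $h$ homogeneous of degree $s-1$. Hence
\[
1+\eta^{s-1}h-n_0^{-1}\sum_KB_K[1]=\sum_{1\leq|\alpha|<s}a_\alpha\eta^{|\alpha|}z^\alpha+O(\eta^s)
\]
with $a_\alpha=O(1)$. Starting from the constant weights $1/n_0$, add $a_\alpha$ times the weight in~\eqref{eq_monomial} for each $\alpha$.
\end{proof}

\begin{theorem}\label{thm_main}
Let $1\leq k<n$ and $1\leq q\leq\infty$. Let $f$ be a probability density that is smooth and strictly positive on a convex polytope $P\subset\R^n$ and zero outside it. Then for all $m\geq1$
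\[
m^{-\frac{1+k/q}{n-k}}\ \lesssim\ e_q(f;k,m)\ \lesssim\ m^{-\frac{1+k/q}{n-k}}L(m),
\]
where $L(m)=1+\log m$ if $q=1$ and $k=n-1$, and $L(m)=1$ otherwise. The lower bound also holds for the models $X+N(0,\Sigma)$, uniformly in $\Sigma$.

For $q<\infty$ it is enough that $f$ is strictly positive and $C^s$ on $P$ for an integer $s>k(n+q)/(n-k)$.
\end{theorem}
\begin{proof}
The lower bound follows at once from Lemma~\ref{lem_lower}.

For the upper bound suppose first that $q<\infty$, and put $a=(k+q)/d$. The condition on $s$ says that $s+q>na$, and it implies that $s\geq2$. We will choose a large integer $R$ and then a small $\eta\leq R^{-s}$. Let
\[
\cG=\{g\in C^s(\Delta)\mid\|g-1\|\leq\eta^{s-1}\},\qquad E(m)=\sup_{g\in\cG}\inf_\nu\cT(g,\nu),
\]
where $\nu$ runs over $k$-measures on $\Delta$ with at most $m$ vertices and the same mass as $g$. The function $E$ is finite and non-increasing.

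The edgewise subdivision~\cite{edelsbrunner} cuts $\Delta$ into $R^n$ simplices of equal volume and diameter $O(1/R)$. Let $\Phi$ be an affine map from $\Delta$ onto one of them. Its Lipschitz constant is at most $C_0/R$, with $C_0$ depending only on $n$. For $g\in\cG$, Taylor's theorem gives a polynomial $h$ of degree less than $s$ with
\[
\|h\|\lesssim1,\qquad\|g\circ\Phi-1-\eta^{s-1}h\|\lesssim\eta^{s-1}R^{-s}.
\]
For $0<\theta\leq\frac12$ apply Lemma~\ref{lem_poly} to $h/(1-\theta)$, and let $B$ be the resulting sum of fans. Since $\eta\leq R^{-s}$,
\[
\|g\circ\Phi-(1-\theta)B-\theta\|\leq C_1\eta^{s-1}R^{-s},
\]
where $C_1$ is independent of $g$, $R$, $\eta$ and $\theta$. Taking $\theta=C_1R^{-s}$ we obtain an exact decomposition
\begin{equation}\label{eq_split}
g\circ\Phi=(1-\theta)B+\theta g',\qquad g'\in\cG.
\end{equation}
Because $s+q>na$, we can fix $R$ so large that $\theta\leq\frac12$ and
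\begin{equation}\label{eq_contract}
\Gamma^a(C_0/R)^q\,\theta\leq\tfrac12,\qquad\text{where }\Gamma=2R^n.
\end{equation}
Then we fix $\eta\leq\min(R^{-s},\frac1{100})$ so small that all the weights $\phi_K$ are at least $1/(2n_0)$ on $\Omega\times[-1,1]^{J\times K}$.

By Lemma~\ref{lem_fan} with $M$ a small multiple of $m^{1/d}$, the density $B$ can be approximated using $m$ vertices at cost at most $C_2m^{-a}L(m)$, uniformly in $g$. For bounded $m$ a point mass will do. We spend $m$ vertices on each of the two terms of~\eqref{eq_split} in each of the $R^n$ simplices. As $\Phi$ scales volume by $R^{-n}$,
\[
E(\Gamma m)\leq(C_0/R)^q\bigl(C_2m^{-a}L(m)+\theta E(m)\bigr).
\]
By~\eqref{eq_contract}, the numbers $E_j=\Gamma^{ja}E(\Gamma^j)/L(\Gamma^j)$ satisfy $E_{j+1}\leq O(1)+\frac12E_j$. They are therefore bounded, and by monotonicity $E(m)\lesssim m^{-a}L(m)$ for all $m$.

Now triangulate $P$ so finely that on each simplex the pull-back of $f$ to $\Delta$, divided by one of its values, lies in $\cG$. This triangulation does not depend on $m$. Sharing the vertices equally between its simplices gives $e_q(f;k,m)^q\lesssim m^{-a}L(m)$, as required.

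It remains to treat $q=\infty$. After a fine triangulation we need only consider a function $g$ on $\Delta$, viewed as a simplex in $\R^n$, with $g-1$ small in $C^{n+1}$. Extend $g-1$ to a function on $\R^n$ with small $C^{n+1}$ norm and support in a fixed ball. Fourier inversion gives phases $\vartheta(\xi)$ and a function $w\geq0$ with $\int w\leq1$ such that on $\Delta$
\[
g(z)=\Bigl(1-\int w\Bigr)+\int\bigl(1+\cos(\xi\cdot z+\vartheta(\xi))\bigr)w(\xi)\,d\xi.
\]
Each term is a non-negative function of one linear form, so it is constant on the translates of some $k$-dimensional subspace. By Fubini's theorem $g$ is a non-negative superposition of uniform measures on $k$-dimensional sections of $\Delta$. The vertices of such a section lie in the $d$-skeleton of $\Delta$. Triangulate each section without new vertices, by a fixed rule depending only on the faces that it meets. Then move each vertex to the nearest point of a $(1/M)$-net of the skeleton. The result is a $k$-measure with $O(M^d)$ vertices, and no point has moved further than $1/M$.
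\end{proof}

Although $P$ is convex, the models that approximate $f$ best can have a great deal of combinatorial topology.

\begin{corollary}\label{cor_betti}
Let $f$ be as in Theorem~\ref{thm_main}, and let $X_m$ be models with $m$ vertices such that $W_q(f,X_m)\lesssim e_q(f;k,m)$. Then $X_m$ gives positive weight to $\gtrsim m^{1+k/q}/L(m)$ simplices. If $q=1$ and $k\leq n-2$, then for large $m$ the abstract simplicial complex generated by their vertex sets has $k$th Betti number of order $m^{k+1}$.
\end{corollary}
\begin{proof}
The first statement follows from the upper bound and Remark~\ref{rem_count}. For the second, only $O(m^k)$ elements of $A_k(m)$ have a repeated vertex. So the complex has $\asymp m^{k+1}$ faces of dimension $k$, none of higher dimension and $O(m^k)$ of dimension $k-1$.
\end{proof}

\section{Discussion}
\label{section_discussion}
With the rate established, we compare it with earlier work and record where the tools in the appendices come from.

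The closest results are the qualitative theorem of~\cite{griffin}, in which $k$ tends to infinity, and Zador's theorem~\cite{zador,graf}, in which $k=0$. Zador's theorem needs no smoothness and identifies a limiting constant. Theorem~\ref{thm_main} gives only the order of the error, and Proposition~\ref{prop_rough} shows that its constant cannot depend on upper and lower bounds for $f$ alone.

De Gournay, Kahn, Lebrat and Weiss~\cite{gournay} give algorithms for approximating planar densities in $W_2$ by points, segments and curves. Ehler, Gr\"af, Neumayer and Steidl~\cite{ehler} prove discrepancy rates for curves in terms of their speed. A polygonal curve or a family of separate segments on $m$ vertices has $O(m)$ edges, so by Remark~\ref{rem_count} its error is $\gtrsim m^{-1/(n-1)}$. In $W_1$, using all of the edges doubles this exponent. Wasserstein archetypal analysis~\cite{craig} also fixes the number of vertices, but it fits a single uniform polytope of full dimension.

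For $k=n-1$ and $q=2$ our rate is $N^{-(n+1)/(2n)}$ with $N=m^n$. This is also the known $L^2$ rate for approximating smooth functions by combinations of $N$ well-distributed half-spaces~\cite{petrushev,liu}. In that problem the coefficients may have either sign, and the hyperplanes need not be spanned by few points.

Bounds for transport distances by Fourier coefficients have been developed in~\cite{steinerberger,brown,borda}, among other places. Part~(3) of Lemma~\ref{lem_transport} is a simple inequality of this kind, proved with Moser's flow~\cite{moser}. The argument for part~(2) is one we recall from Goldman, Huesmann and Otto~\cite{goldman}. Combining Poisson summation with a randomly dilated lattice is familiar in numerical integration~\cite{krieg}, and the covering in Appendix~\ref{section_fans} is of Whitney type.

\section{Conclusions}
\label{section_final}
For smooth positive densities on convex polytopes, we have found the exponent at which mixtures of $k$-simplices on $m$ vertices converge in $W_q$, for every $1\leq k<n$ and every $q$.

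The most immediate question is whether the logarithm is needed when $q=1$ and $k=n-1$. In that case our construction moves mass along lines. There is a similar distinction for sequences of points, where a logarithmic loss is unavoidable in dimension one~\cite{graham} but not in higher dimensions~\cite{brown}.

We have also not determined the least smoothness that gives~\eqref{eq_rate}, the effect of a curved boundary, or whether the normalised error has a limit as it does for points.

\appendix

\section{Simplices Spanned by Lattices}
\label{section_lattice}
In both appendices $q<\infty$. Here we discretise a smooth family of simplices in the prism $\Pi=\Delta^k\times Q$, where $Q=[-\frac14,\frac14]^d$. The density of the family may be very small in places, so we add the same uniform measure to both sides while transporting. It is removed at the end of Appendix~\ref{section_fans}.

\subsection{Three transport inequalities}
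We write $\Unif_Q$ and $\Unif_\Pi$ for uniform probability measures, $\|\cdot\|_1$ for the total variation norm, and $\widehat\alpha(\tau)=\int e^{-i\tau\cdot u}d\alpha(u)$.

\begin{lemma}\label{lem_transport}
Let all measures be non-negative and supported in a fixed bounded set.
\begin{enumerate}
\item If $\alpha,\beta$ have equal mass and so do $\alpha',\beta'$, then
\[
\cT(\alpha',\beta')\lesssim\cT(\alpha,\beta)+\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1.
\]
\item If $\alpha,\beta$ have equal mass and $\gamma\leq A\alpha$, then $\cT(\alpha,\beta)\lesssim\cT(\alpha+\gamma,\beta+\gamma)$, with a constant depending only on $A$ and $q$.
\item Let $\alpha,\beta$ be measures on $Q$ of mass $O(1)$ with $\eps=\beta(Q)-\alpha(Q)\geq-\frac12$. Then for $T\geq1$
\[
W_q\bigl(\alpha+(1+\eps)\Unif_Q,\ \beta+\Unif_Q\bigr)\lesssim\frac1T+\sum_{\substack{\tau\in2\pi\Z^d\\0<|\tau|\leq T}}\frac{|\widehat\alpha(\tau)-\widehat\beta(\tau)|}{|\tau|}.
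\]
\end{enumerate}
\end{lemma}
\begin{proof}
For part (1), multiply an optimal coupling of $\alpha$ and $\beta$ by
\[
\frac{d(\alpha\wedge\alpha')}{d\alpha}(x)\,\frac{d(\beta\wedge\beta')}{d\beta}(x').
\]
Its marginals are now dominated by $\alpha'$ and $\beta'$. The mass left over is at most $2\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1$, and we couple it arbitrarily.

For part (2), put $\theta=1/(1+A)$ and $\beta_\theta=(1-\theta)\alpha+\theta\beta$. Adding $A\alpha-\gamma$ to both measures shows that $\cT(\alpha,\beta_\theta)\leq\theta\,\cT(\alpha+\gamma,\beta+\gamma)$. Also $\cT(\beta_\theta,\beta)\leq(1-\theta)\cT(\alpha,\beta)$. By the triangle inequality
\[
W_q(\alpha,\beta)\leq W_q(\alpha,\beta_\theta)+(1-\theta)^{1/q}W_q(\alpha,\beta),
\]
and we absorb the last term on the left.

For part (3), reflection in the faces of $Q$ folds the torus $\R^d/\Z^d$ onto $Q$. This map is $1$-Lipschitz, fixes $Q$ and takes Haar measure to $\Unif_Q$. So we may work on the torus with Haar measure. Take a Schwartz probability density on $\R^d$ whose Fourier transform is supported in the unit ball, shrink it by the factor $T$, and convolve both measures with it. This moves each by $O(1/T)$ in $W_q$, and gives trigonometric polynomials $g_0,g_1\geq\frac12$ with the same integral. Solving term by term, $g_0-g_1=\operatorname{div}\mathbf{v}$ for a vector field $\mathbf{v}$ whose supremum is at most the sum in the statement. The flow of $\mathbf{v}/((1-t)g_0+tg_1)$ for $0\leq t\leq1$ carries $g_0$ to $g_1$, and moves no point further than $2\sup|\mathbf{v}|$.
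\end{proof}

\subsection{Random lattices in a prism}
For $a=(a_0,\cdots,a_k)\in Q^{k+1}$ let $\sigma_a$ be the law of $(\mu,\sum_i\mu_ia_i)$, where $\mu$ is uniform on $\Delta^k$. This is the uniform measure on the simplex in $\Pi$ with vertices $(e_i,a_i)$.

\begin{lemma}\label{lem_lattice}
Let $w\geq0$ be smooth with support in the interior of $Q^{k+1}$. Let $\omega>0$ be a smooth function on $Q$, viewed as a function on $\Pi$, and put $F=\omega\int w(a)\sigma_a\,da$. For every $M\geq1$ there is a finite sum $\nu=\omega\sum_ap_a\sigma_a$ with $p_a\geq0$, involving $O(M^d)$ vertices and having the same mass as $F$, such that
\[
\cT(F+\Unif_\Pi,\ \nu+\Unif_\Pi)\lesssim M^{-k-q}L(M).
\]
The constants depend only on $n,k,q$ and on bounds for $w$, $\omega$ and finitely many of their derivatives.
\end{lemma}
\begin{proof}
For bounded $M$ one simplex suffices, so let $M$ be large. For $i=0,\cdots,k$ choose independently a uniform $\varrho_i\in[2,4]$ and a Haar distributed orthogonal matrix $O_i$. Define dual lattices
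\[
\Lambda_i=\frac{2\pi}{M\varrho_i}O_i\Z^d,\qquad\Lambda_i^*=M\varrho_iO_i\Z^d.
\]
Let $\Lambda=\prod_i\Lambda_i$ and $\nu_0=\operatorname{covol}(\Lambda)\,\omega\sum_{a\in\Lambda}w(a)\sigma_a$. Each $\Lambda_i$ has $O(M^d)$ points in $Q$, so $\nu_0$ involves $O(M^d)$ vertices.

\emph{Fourier coefficients of the fibres.} Disintegrate $F$ and $\nu_0$ over the uniform measure on $\Delta^k$, giving measures $\alpha_\mu$ and $\beta_\mu$ on $Q$. Put $w_\mu(a)=w(a)\,\omega(\sum_i\mu_ia_i)$. By Poisson summation
\[
\widehat\beta_\mu(\tau)=\sum_{\xi\in\prod_i\Lambda_i^*}\widehat w_\mu(\mu_0\tau+\xi_0,\cdots,\mu_k\tau+\xi_k),
\]
and the term $\xi=0$ is $\widehat\alpha_\mu(\tau)$. Let $N=2n+\lceil q\rceil$ and $\langle\xi\rangle=1+|\xi|$. Uniformly in $\mu$ we have $|\widehat w_\mu(\xi_0,\cdots,\xi_k)|\lesssim\prod_i\langle\xi_i\rangle^{-N}$. Grouping the terms by the set $I$ of indices with $\xi_i\neq0$ gives
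\begin{equation}\label{eq_poisson}
|\widehat\alpha_\mu(\tau)-\widehat\beta_\mu(\tau)|\lesssim\sum_{\emptyset\neq I\subset\{0,\cdots,k\}}\ \prod_{i\in I}H_i(\mu_i\tau)\prod_{i\notin I}\langle\mu_i\tau\rangle^{-N},
\end{equation}
where $H_i(x)=\sum_{\xi\in\Lambda_i^*\setminus\{0\}}\langle x+\xi\rangle^{-N}$.

We need two bounds,
\begin{equation}\label{eq_H}
H_i(x)\lesssim M^{-N}\quad\text{for }|x|\leq M,\qquad\E H_i(x)\lesssim M^{-d}\quad\text{for all }x.
\end{equation}
The first holds because every non-zero $\xi\in\Lambda_i^*$ has $|\xi|\geq2M$, so that $|x+\xi|\geq|\xi|/2$. For the second, let $l\in\Z^d\setminus\{0\}$. The random vector $M\varrho_iO_il$ has density $O(|\xi|^{-d})$ on the annulus $2M|l|\leq|\xi|\leq4M|l|$, and zero elsewhere. A given $\xi$ lies in $O(|\xi|^d/M^d)$ of these annuli. So the densities sum to $O(M^{-d})$, and we integrate against $\langle x+\xi\rangle^{-N}$.

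By~\eqref{eq_H}, the right side of~\eqref{eq_poisson} is $O(M^{-N})$ when $|\tau|\leq M$. In particular $\eps_\mu=\beta_\mu(Q)-\alpha_\mu(Q)=O(M^{-N})$.

\emph{A cut-off for each fibre.} Let $T$ run through $2M,4M,\cdots,T_{\max}$, where $M^{k+1}\leq T_{\max}<2M^{k+1}$. Put
\begin{align*}
D_T(\mu)&=\sum_{\tau\in2\pi\Z^d,\ T/2<|\tau|\leq T}|\widehat\alpha_\mu(\tau)-\widehat\beta_\mu(\tau)|,\\
\delta(\mu)&=W_q\bigl(\alpha_\mu+(1+\eps_\mu)\Unif_Q,\ \beta_\mu+\Unif_Q\bigr).
\end{align*}
Apply Lemma~\ref{lem_transport}(3) with cut-off $T/2$ for the first $T$ such that $D_T(\mu)>1$, or with cut-off $T_{\max}$ if there is none. The frequencies $|\tau|\leq M$ contribute $O(M^{d-N})=O(M^{-k-1})$. In both cases
\begin{equation}\label{eq_delta}
\delta(\mu)\lesssim M^{-k-1}+\sum_T\frac{\min(1,D_T(\mu))}{T}.
\end{equation}

\emph{Averaging.} For fixed $\mu$, let $D_{T,I}$ be the sum over $T/2<|\tau|\leq T$ of the term indexed by $I$ in~\eqref{eq_poisson}. By independence, \eqref{eq_H} and $N\geq2d$, its mean over the lattices is $O(G_I^d)$, where
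\[
G_I=TM^{-|I|}\prod_{i\notin I}(1+\mu_iT)^{-2}.
\]
If $|I|=k+1$ then $G_I=T/M^{k+1}$. If $1\leq|I|\leq k$ we use
\[
\E\min(1,D_{T,I})\lesssim\min(1,G_I^d)\leq G_I.
\]
There are then at most $k$ coordinates $\mu_i$ with $i\notin I$, so they have a bounded joint density. The mean of $G_I$ over $\mu$ is therefore $O(M^{-|I|}T^{|I|-k})=O(M^{-k})$. Averaging over both the lattices and $\mu$,
\[
\E\min(1,D_T)\lesssim(T/M^{k+1})^d+M^{-k}.
\]
Since $\min(1,D_T)^q\leq\min(1,D_T)$, Minkowski's inequality applied to~\eqref{eq_delta} gives
\[
(\E\,\delta^q)^{1/q}\lesssim M^{-1-k/q}+M^{-(k+1)d/q}\sum_TT^{d/q-1}.
\]
The last term is $O(M^{-1-kd/q})$ if $d<q$, is $O(M^{-k-1})$ if $d>q$, and is $O(M^{-k-1}\log M)$ if $d=q$. So it is $O(M^{-1-k/q})$ unless $d=q=1$, and in every case $\E\,\delta^q\lesssim M^{-k-q}L(M)$.

Fix lattices for which the mean of $\delta^q$ over $\mu$ obeys this bound. Transporting fibre by fibre,
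\[
\cT\bigl(F+(1+\eps_\mu)\Unif_\Pi,\ \nu_0+\Unif_\Pi\bigr)\lesssim M^{-k-q}L(M).
\]
The masses of $\nu_0$ and $F$ differ by $O(M^{-N})$. We obtain $\nu$ by scaling $\nu_0$ down if it is too heavy, and by adding a multiple of one $\omega\sigma_a$ if it is too light. Then $\|\nu-\nu_0\|_1\lesssim M^{-N}\leq M^{-k-q}$, and Lemma~\ref{lem_transport}(1) completes the proof.
\end{proof}

\section{Discretising a Fan}
\label{section_fans}
We now prove Lemma~\ref{lem_fan}. By~\eqref{eq_vertices}, tilting moves the $j$th coordinate of a vertex by an amount of order $\eta b_jb_*$. So we cut $\Omega$ into boxes with sides proportional to $b_jb_*$. Over each box the fan turns out to be a projective image of a measure covered by Lemma~\ref{lem_lattice}. Constants may now depend on $\eta$, but never on the box.

\subsection{A covering by boxes}
Given $x\in\Omega$, introduce local coordinates $r\in\R^J$ by
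\[
b_j=x_j(1+x_*r_j),\qquad\text{so that}\qquad b_*=x_*(1-x\cdot r).
\]
Let $\Bx(x,\rho)$ be the set where $|r|_\infty\leq\rho$. For $\rho\leq\frac13$ it lies in $\Omega$, and on it the ratios $b_j/x_j$ and $b_*/x_*$ lie in $[1-\rho,1+\rho]$.

Choose a maximal set $\cN\subset\Omega$ for which the boxes $\Bx(x,\frac1{1000})$ are disjoint. Two boxes of this radius that meet have corresponding sides within a factor $2$ of each other. So by maximality the boxes $\Bx(x,\frac3{1000})$, $x\in\cN$, cover $\Omega$. The boxes $\Bx(x,\frac13)$ that contain a given point $b$ all have sides comparable to $b_jb_*$. Comparing the volumes of their disjoint cores shows that there are $O(1)$ of them.

Normalising a fixed bump function of $r$ now gives a partition of unity $(\chi_x)_{x\in\cN}$ on $\Omega$. Each $\chi_x$ is supported in $\Bx(x,\frac1{100})$, and each of its derivatives in $r$ is bounded uniformly in $x$. Finally, if $g(b)$ is any product of real powers of $b_*$ and the $b_j$, then disjointness of the cores gives
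\begin{equation}\label{eq_sum}
\sum_{x\in\cN}g(x)\lesssim\int_\Omega\frac{g(b)\,db}{b_*^d\prod_jb_j}.
\end{equation}

Let $B_x$ be the measure obtained by inserting $\chi_x(b)$ in~\eqref{eq_leaves}, so that $B_K[\phi]\,dz=\sum_xB_x$.

\subsection{Straightening a piece}
Fix $x\in\cN$, and identify $K$ with $\{0,\cdots,k\}$ and $J$ with $\{1,\cdots,d\}$. Put $\zeta(u)=1+x\cdot u$, which lies in $[\frac34,\frac54]$ on $Q$. Define a projective map $\Psi:\Pi\to\Delta$ by $\Psi(\mu,u)=(\lambda,t)$, where
\[
\lambda=\frac{x_*\mu}{\zeta(u)},\qquad t_j=x_j\Bigl(1+\frac{x_*u_j}{\zeta(u)}\Bigr).
\]
These coordinates sum to $1$. The inverse is given by
\begin{equation}\label{eq_inverse}
\mu=\frac{\lambda}{\sum_i\lambda_i},\qquad u_j=\frac{t_j-x_j}{x_j\sum_i\lambda_i}.
\end{equation}
The map $\Psi$ has Lipschitz constant $O(x_*)$, and on its image $t\in\Bx(x,\frac13)$. Lebesgue measure on $\Delta$ is a constant multiple of $(\sum_i\lambda_i)^kd\mu\,dt$, and $u\mapsto t$ has Jacobian $\zeta^{-d-1}\prod_j(x_jx_*)$. So the Jacobian of $\Psi$ is comparable to
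\[
v_x=x_*^n\prod_jx_j.
\]
The measure $\gamma_x=v_x\Psi_\#\Unif_\Pi$ therefore has bounded density. Since the boxes $\Bx(x,\frac13)$ have bounded overlap, so does $\gamma=\sum_x\gamma_x$.

Let $b\in\Bx(x,\frac1{100})$ have local coordinates $r$. By~\eqref{eq_inverse}, the vertex~\eqref{eq_vertices} is $\Psi(e_i,a_i)$, where
\begin{equation}\label{eq_a}
(a_i)_j=\frac{r_jc_i}{1-x\cdot r}+\eta(1+x_*r_j)y_{ji}.
\end{equation}
On the support of $\kappa$ these numbers have modulus less than $\frac1{40}$, so $a$ stays well inside $Q^{k+1}$. For fixed $r$, the vector $a_i$ is an affine function of the column $(y_{ji})_{j\in J}$, with linear part
\[
\eta\Bigl(\operatorname{diag}(1+x_*r_j)+\frac{r\,b^t}{1-x\cdot r}\Bigr).
\]
The matrix in brackets is within $\frac1{40}$ of the identity in the $\ell^\infty$ operator norm. Hence $y\mapsto a$ has an inverse $y(r,a)$, whose derivatives on $\{|r|_\infty\leq\frac1{100}\}\times Q^{k+1}$ are bounded uniformly in $x$.

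On the simplex with vertices $(e_i,a_i)$, the map $\Psi$ acts on barycentric coordinates by $\mu_i\mapsto\mu_i\zeta(a_i)/\zeta$, where $\zeta=\sum_i\mu_i\zeta(a_i)$. This has Jacobian $\zeta^{-k-1}\prod_i\zeta(a_i)$. So with $\omega=\zeta^{-k-1}$,
\begin{equation}\label{eq_projective}
\prod_i\zeta(a_i)\cdot\Psi_\#(\omega\sigma_a)\quad\text{is the uniform probability measure on a $k$-simplex}
\end{equation}
for every $a\in Q^{k+1}$. When $a$ is given by~\eqref{eq_a}, this measure is $\Unif_{b,y}$.

We substitute this in~\eqref{eq_leaves}, use $b_*^k\,db=v_x(1-x\cdot r)^k\,dr$ and change variables from $y$ to $a$. The result is
\[
B_x=v_x\Psi_\#\Bigl(\omega\int w_x(a)\sigma_a\,da\Bigr),
\]
where, with $y=y(r,a)$,
\[
w_x(a)=\int\chi_x(b)\,\kappa(y)\,\phi(b,y)\,\frac{(1-x\cdot r)^k\prod_i\zeta(a_i)}{k!\prod_ic_i}\,\Bigl|\det\frac{\partial y}{\partial a}\Bigr|\,dr.
\]
The function $w_x$ is non-negative, smooth and supported in the interior of $Q^{k+1}$. Each derivative of $w_x$ and of $\omega$ is bounded uniformly in $x$. So Lemma~\ref{lem_lattice} applies with constants independent of $x$.

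\subsection{Sharing out the vertices}
\begin{proof}[Proof of Lemma~\ref{lem_fan}]
Give the piece $B_x$ the resolution
\[
M_x=Mx_*\prod_jx_j^{\eps},\qquad\eps=\frac1{2(k+q)}.
\]
We claim that there are $k$-measures $\nu_x$ with the same mass as $B_x$ and
\begin{equation}\label{eq_piece}
\cT(B_x+\gamma_x,\ \nu_x+\gamma_x)\lesssim v_x\,x_*^q\,M_x^{-k-q}L(M).
\end{equation}

If $M_x\geq1$, take the measure given by Lemma~\ref{lem_lattice} at resolution $M_x$, push it forward by $\Psi$ and multiply by $v_x$. By~\eqref{eq_projective} this is a $k$-measure with $O(M_x^d)$ vertices. It satisfies~\eqref{eq_piece} because $\Psi$ has Lipschitz constant $O(x_*)$ and $M_x\leq M$.

For the pieces with $M_x<1$, fix one $(1/M)$-net of the face $\{\lambda=0\}$ of $\Delta$, with $O(M^{d-1})$ points. The measure $B_x$ has mass $O(v_x)$, and its support has diameter $O(x_*)$ and lies within $O(x_*)$ of this face. Let $\nu_x$ be a point mass at a nearest point of the net. The cost is $O(v_x(x_*^q+M^{-q}))$. This gives~\eqref{eq_piece}, since $M_x<1$ and $1/M\leq x_*/M_x$.

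Put $\nu=\sum_x\nu_x$. By~\eqref{eq_sum},
\[
\sum_xM_x^d\lesssim M^d\int_\Omega\prod_jb_j^{\eps d-1}\,db\lesssim M^d,
\]
so $\nu$ is a $k$-measure with $O(M^d)$ vertices. By~\eqref{eq_sum} again, and since $n=k+d$,
\[
\sum_xv_x\,x_*^q\,M_x^{-k-q}\lesssim M^{-k-q}\int_\Omega\prod_jb_j^{-1/2}\,db\lesssim M^{-k-q}.
\]
Summing~\eqref{eq_piece} therefore gives $\cT(B_K[\phi]+\gamma,\ \nu+\gamma)\lesssim M^{-k-q}L(M)$. Finally $\gamma$ has bounded density and $B_K[\phi]\geq c(1+\eta)^{-d}$, so Lemma~\ref{lem_transport}(2) removes $\gamma$.
\end{proof}

\end{document}
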